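# The convergence ball of the Newton–GMRES method without line search for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method that takes a GMRES iterate as a full step, for nonlinear equations whose Jacobian is symmetric, possibly indefinite, and Lipschitz continuous with constant $\gamma$. GMRES starts from zero, uses exact products, and may be stopped at any Krylov dimension in each outer iteration. Let $\mu>0$ be the smallest singular value of the Jacobian at a root. We prove that, from any starting point within distance $c\mu/\gamma$ of the root, every step achieves at least half of its predicted reduction. The iterates converge to the root provided that the dimension is at least two infinitely often. The constant $c$ is absolute, so the radius has the same order as for the exact Newton method, whatever the norm of the Jacobian and the forcing terms. The proof shows that the path of the iterates encloses little area, although its length can be proportional to the condition number. Examples show that the result fails for nonsymmetric Jacobians and for general inexact Newton steps.

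**Keywords:** Inexact Newton method; GMRES method; Symmetric nonlinear equations; Radius of convergence

## 1. Introduction

We consider the system
$$g(x)=0,\qquad x\in\mathbf R^n,\tag{1.1}$$
where the Jacobian $H(x)$ of $g$ is symmetric and Lipschitz continuous with constant $\gamma$. Such systems describe stationary points of smooth functions, including saddle points, so $H(x)$ need not be definite. At a nonsingular root $x^*$, put $\mu=\|H(x^*)^{-1}\|^{-1}$ and $\kappa=\|H(x^*)\|/\mu$. Newton's method converges on the open ball of radius $2\mu/(3\gamma)$ about $x^*$ [16]. This radius does not involve $\kappa$, which matters because a stiff linear term in $g$ makes $\kappa$ large without changing $\gamma$.

For large problems the Newton equation is solved approximately, often by GMRES [13]. Wang and Zhu [17] proposed such a method for (1.1) that has no line search. It takes a GMRES iterate as the step, subject to an acceptance rule based on the actual and predicted reductions of $\|g\|$. The Krylov dimension is then the only control on the step. This suggests the following question.

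*Can a poor choice of Krylov dimensions destroy the convergence that Newton's method would have had, or is every choice safe on a ball of radius comparable to $\mu/\gamma$?*

The local theory of inexact Newton methods does not settle this. Dembo, Eisenstat and Steihaug [4] assume forcing terms $\eta_k\le\eta<1$ and work in the norm $\|H(x^*)\,\cdot\|$. Analyses based on the residual norm, such as that of Newton-MR [12], have the same geometry. They lead to conditions of the type $\|g(x_0)\|\lesssim\mu^2/\gamma$, which cover a ball of radius only $O(\mu/(\kappa\gamma))$. The Euclidean estimates of Morini [11] require $\eta_k\operatorname{cond}(H(x_k))<1$ when the residual is not rescaled. Example 5.3 shows that a loss of order $\kappa$ is unavoidable if only a fixed bound on the relative residual is used.

For positive definite matrices, the minimum residual iterates have monotone norms and errors [8]. Liu and Roosta [9] extend several monotonicity properties to indefinite matrices, up to the first detection of nonpositive curvature. Su, Zhang and Zhao [14,15] recently obtained globally convergent first-order methods for (1.1) when the Jacobian is bounded and uniformly nonsingular on the whole space. Their methods do not take Newton–Krylov steps.

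We prove that every choice is safe on a ball of radius $c\mu/\gamma$, with $c$ absolute (Theorem 4.2). The forcing terms need not be bounded away from one, so the result covers Newton–GMRES(2) on arbitrarily ill-conditioned problems. It follows from a stability theorem that does not assume nonsingularity (Theorem 4.1). We do not compute $c$.

The main difficulty is the passage from linear to nonlinear equations. Each step creates a perturbation proportional to its length, and the total length of the steps can be of order $\kappa\|x_0-x^*\|$ (Example 5.1). The perturbations therefore cannot be added in absolute value. We show that they cancel, because any three nearby iterates are almost collinear (Proposition 3.5). The summation uses Young's point-removal argument [18], and the induction is modelled on discrete arguments from rough path theory [3,7,10].

Section 2 fixes the notation and states the algorithm. Section 3 establishes properties of single steps and of sequences of steps. Section 4 contains the convergence theorems, Section 5 gives three examples, and Section 6 concludes.

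## 2. Preliminaries and algorithm description

All vector norms are Euclidean, and matrix norms are the induced ones. For a symmetric matrix $H$ and a vector $g\ne0$, let $\mathcal K_m=\operatorname{span}\{g,Hg,\dots,H^{m-1}g\}$. An $m$th GMRES iterate is a minimizer $v$ of $\|g+Hv\|$ over $\mathcal K_m$. Since $H$ is symmetric, it is also a MINRES iterate. Put
$$r=g+Hv,\qquad \eta=\|r\|/\|g\|,\qquad a=1-\eta^2 .$$
The optimality condition $r\perp H\mathcal K_m$ gives
$$\langle r,g\rangle=\|r\|^2,\qquad \|Hv\|^2=-\langle g,Hv\rangle=a\|g\|^2.\tag{2.1}$$

We write $g_k=g(x_k)$, $H_k=H(x_k)$ and $\rho_k=\|g_k\|$.

**Algorithm 2.1.** Choose $x_0$ and set $k=0$.

1. If $g_k=0$, stop.
2. Choose an integer $m_k\ge1$ by any rule.
3. Compute an $m_k$th GMRES iterate $v_k$ for $H_kv=-g_k$.
4. Set $x_{k+1}=x_k+v_k$, increase $k$ by one, and return to Step 1.

The rule in Step 2 may depend on the history and on trial values of $g$. The quantities $r,\eta,a$ of step $k$ are denoted by $r_k,\eta_k,a_k$. As in [5], the actual and predicted reductions are
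$$\operatorname{Ared}_k=\rho_k-\rho_{k+1},\qquad \operatorname{Pred}_k=\rho_k-\|r_k\|.$$
Note that $a_k\rho_k\le2\operatorname{Pred}_k$.

**Assumption A.** We have $g(x^*)=0$ and $d=\|x_0-x^*\|>0$. The map $g$ is continuously differentiable near the closed ball $\mathcal B$ with centre $x^*$ and radius $6d$. On $\mathcal B$, its Jacobian is symmetric and Lipschitz continuous with constant $\gamma>0$.

In the proofs we take $x^*=0$. By symmetry, $g=\nabla f$ on $\mathcal B$ for a function $f$ with $f(0)=0$. For a step $v$ within $\mathcal B$, the linear Taylor model of $g$ has error at most $\gamma\|v\|^2/2$, and the quadratic model of $f$ has error at most $\gamma\|v\|^3/6$. We also use the function
$$\varphi(x)=\langle x,g(x)\rangle-2f(x),$$
which vanishes when $g$ is linear. It satisfies
$$\nabla\varphi(x)=H(x)x-g(x),\qquad \|\nabla\varphi(x)\|\le\tfrac\gamma2\|x\|^2,\qquad |\varphi(x)|\le\tfrac\gamma6\|x\|^3.\tag{2.2}$$

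The letter $C$ and the symbol $O(\cdot)$ always refer to absolute constants.

## 3. Properties of the algorithm

### 3.1. A single GMRES step

We need two linear-algebraic tools. The first says that a step which makes little progress is almost parallel to $g$. Formula (3.3) in its proof is a matrix form of a classical identity for orthogonal polynomials of the first and second kind [1].

**Lemma 3.1.** *Let $H$ be symmetric and let $v$ be an $m$th GMRES iterate. Suppose that a vector $x$ satisfies $\|Hx-g\|<\|r\|$, and let*
$$S\ge\frac{\|x\|}{1-\|Hx-g\|/\|r\|}.$$
*Then $v=-tg+w=-\hat tg+Hy$, where $w\perp g$ and*
$$\|v\|\le S\sqrt a,\qquad \|w\|\le Sa,\qquad |\hat t-t|\le \frac{Sa}{\|r\|},\qquad \|y\|\le\frac{S^2a}{\|r\|}.\tag{3.1}$$

**Proof.** Suppose that $\mathcal K_{m+1}=\mathcal K_m$. Then $Hr$ lies in $\mathcal K_m$ and is orthogonal to it, so $Hr=0$. This gives $\|r\|^2=\langle r,g-Hx\rangle<\|r\|^2$, a contradiction. Hence $V=\mathcal K_{m+1}$ has dimension $m+1$.

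Every $z\in V$ can therefore be written uniquely as
$$z=\chi(z)g+HGz,\qquad Gz\in\mathcal K_m.$$
Here $G$ is linear and $Gg=0$. Taking the inner product with $r$ gives $\chi(z)=\langle z,r\rangle/\|r\|^2$. For a real number $F$, define $u=u_F\in V$ by
$$\langle u,z\rangle=\langle g,Gz\rangle+F\chi(z),\qquad z\in V.\tag{3.2}$$
The symmetry of $H$ yields
$$\langle Gz,z'\rangle-\langle z,Gz'\rangle=\chi(z')\langle u,z\rangle-\chi(z)\langle u,z'\rangle .$$

Use coordinates in the Lanczos basis $q_0=g/\|g\|,q_1,\dots,q_m$ of $V$, and put $p=r/\|r\|$. The matrix of $G$ is strictly upper triangular, so
$$G_{il}=\frac{p_iu_l-p_lu_i}{\|r\|},\qquad i<l.\tag{3.3}$$
By Lagrange's identity, its Frobenius norm is at most $\|u\|/\|r\|$. Since $p_0^2=1-a$, the submatrix with indices $i,l\ge1$ has Frobenius norm at most $\sqrt a\,\|u\|/\|r\|$.

Take $F=\langle x,g\rangle$. Then (3.2) becomes $\langle u,z\rangle=\langle x,z\rangle+\langle g-Hx,Gz\rangle$. Thus $\|u\|\le\|x\|+\|g-Hx\|\,\|u\|/\|r\|$, and so $\|u\|\le S$.

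Now $v=Gr=Gr'$, where $r'$ is the component of $r$ orthogonal to $g$ and $\|r'\|=\sqrt a\,\|r\|$. The two Frobenius bounds give the first two inequalities in (3.1). The other two follow on setting $\hat t=-\chi(v)=t-\chi(w)$ and $y=Gv=Gw$. ∎

**Lemma 3.2.** *With the quantities of Lemma 3.1, every real number $F$ satisfies*
$$-2\hat tF+2\langle g,y\rangle+\|v\|^2\le\frac{(F+\langle v,g+r\rangle)^2}{2\|r\|^2}-\frac{F^2}{2\|g\|^2}.\tag{3.4}$$

**Proof.** Let $u=u_F$. Put $c_i=p_0^2+\dots+p_i^2$, $c_{-1}=0$ and $\pi_i=(c_{i-1}+c_i)/2$. By (3.3),
$$(u+v)_i=c_iu_i+p_i\sum_{l>i}p_lu_l .$$
Let $\Gamma_{il}=\min(\pi_i,\pi_l)-\pi_i\pi_l\ge0$. Expanding the squares gives
$$\|u+v\|^2-\tfrac12\langle u+v,p\rangle^2=\sum_ic_{i-1}c_iu_i^2+2\sum_{i,l}\Gamma_{il}\,p_ip_lu_iu_l .$$
Since $2\pi_lp_l^2=c_l^2-c_{l-1}^2$, telescoping gives
$$2\sum_l\Gamma_{il}p_l^2=(1-\pi_i)c_{i-1}^2+2\pi_i(1-\pi_i)p_i^2+\pi_i(1-c_i)^2=\pi_i-c_{i-1}c_i .$$
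Using $2p_ip_lu_iu_l\le p_l^2u_i^2+p_i^2u_l^2$, together with $\pi_0\le\frac12$ and $\pi_i\le1$, we obtain
$$\|u+v\|^2-\tfrac12\langle u+v,p\rangle^2\le\sum_i\pi_iu_i^2\le\|u\|^2-\tfrac12u_0^2 .$$
By (3.2), $u_0=F/\|g\|$, $\langle u,v\rangle=\langle g,y\rangle-\hat tF$ and $\langle u,r\rangle=\langle g,v\rangle+F$. Substituting these values proves (3.4). ∎

### 3.2. Sequences of steps

Let Assumption A hold and let $0<\theta\le1/32$. We call the iterates $x_0,\dots,x_N$ *$\theta$-regular* if
$$\|x_k\|\le2d\quad\text{and}\quad\|r_k\|\ge\gamma d^2/\theta\qquad(0\le k<N).$$

**Lemma 3.3.** *For $\theta$-regular iterates and $k<N$, Lemmas 3.1 and 3.2 apply to step $k$ with $x=x_k$ and $S=4d$. Moreover $x_{k+1}\in\mathcal B$, and*
$$\big|\rho_{k+1}-\|r_k\|\big|\le8\gamma d^2a_k\le8\theta a_k\|r_k\|,\qquad \rho_{k+1}\le e^{-a_k/4}\rho_k.\tag{3.5}$$

**Proof.** By (2.2), $\|H_kx_k-g_k\|\le2\gamma d^2\le\|r_k\|/2$, so $S=4d$ is admissible. Hence $\|v_k\|\le4d\sqrt{a_k}$ and $x_{k+1}\in\mathcal B$. Taylor's formula gives the first part of (3.5). The second follows from $\|r_k\|\le e^{-a_k/2}\rho_k$ and $8\theta\le1/4$. ∎

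A *block* is an interval of indices $[j_0,j_1]\subset[0,N-1]$ with $\rho_{j_1}\ge\rho_{j_0}/2$. For the rest of this section we fix a block, and divide $x$ by $d$ and $g$ by $\rho_{j_0}$. The algorithm is invariant under this scaling. In the new units,
$$\gamma\le\theta,\qquad\|x_i\|\le2,\qquad\tfrac12\le\rho_i\le1$$
throughout the block. By (2.1), (3.1) and (3.5), its steps $v_i=-t_ig_i+w_i$ satisfy
$$\begin{gathered}\|v_i\|\le4\sqrt{a_i},\qquad |t_i|\le8\sqrt{a_i},\qquad\|w_i\|\le4a_i,\qquad w_i\perp g_i,\\ \|H_iv_i\|\le\sqrt{a_i},\qquad|\langle g_i,H_iv_i\rangle|\le a_i,\qquad0\le\rho_i^2-\rho_{i+1}^2\le Ca_i.\end{gathered}\tag{3.6}$$

Define $\tau_i$, up to an additive constant, by $\tau_{i+1}=\tau_i+t_i$. One can regard $\tau$ as the time of a gradient flow that runs both forwards and backwards. For $j\le k$ in the block put
$$\varepsilon(j,k)=\sum_{j\le i<k}a_i .$$
By (3.5), $\varepsilon(j,k)\le4\ln2<3$. Our aim is to prove, for an absolute constant $K\ge1$, that
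$$|\tau_k-\tau_j|\le K\sqrt{\varepsilon(j,k)},\qquad\|x_k-x_j+(\tau_k-\tau_j)g_j\|\le K\varepsilon(j,k).\tag{3.7}$$
In other words, any number of consecutive steps obeys the same kind of bounds as a single step. We first show that (3.7) produces cancellation.

**Lemma 3.4.** *Let $j<k$ lie in the block, and suppose that (3.7) holds for all pairs of indices in $[j,k-1]$. Let $\Phi(x,s)$ be a continuously differentiable scalar or vector function with $\|\partial_x\Phi\|\le\ell$ on $\operatorname{conv}\{x_j,\dots,x_k\}\times\operatorname{conv}\{\tau_j,\dots,\tau_k\}$. Then*
$$\Big\|\sum_{i=j}^{k-1}\int_{\tau_i}^{\tau_{i+1}}\big(\Phi(x_i,s)-\Phi(x_j,s)\big)\,ds\Big\|\le CK^2\ell\,\varepsilon(j,k).$$

**Proof.** We may assume that $\Phi$ is scalar and that $\Phi(x_j,\cdot)=0$. Write $\varepsilon=\varepsilon(j,k)$. Let $L(i,l)$ be the integral of $\Phi\,ds$ along the segment from $(x_i,\tau_i)$ to $(x_l,\tau_l)$.

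For $j\le i<l<m\le k-1$, Green's formula on the corresponding triangle gives
$$\begin{aligned}|L(i,l)+L(l,m)-L(i,m)|&\le\tfrac\ell2\big\|(\tau_m-\tau_i)(x_l-x_i)-(\tau_l-\tau_i)(x_m-x_i)\big\|\\&\le K^2\ell\,\varepsilon(i,m)^{3/2}.\end{aligned}$$
The second inequality uses (3.7); the terms containing $g_i$ cancel.

Consider a polygon whose vertices have increasing indices from $j$ to $k-1$. If it has $q\ge1$ interior vertices, one of them has neighbours $i,m$ with $\varepsilon(i,m)\le2\varepsilon/q$. Starting with the full polygon and removing such vertices one at a time, we get
$$\Big|\sum_{i=j}^{k-2}L(i,i+1)-L(j,k-1)\Big|\le K^2\ell\sum_{q\ge1}(2\varepsilon/q)^{3/2}\le CK^2\ell\varepsilon .$$
By (3.7), $\|x_{k-1}-x_j\|\le3K\sqrt\varepsilon$. Hence $|L(j,k-1)|\le3K^2\ell\varepsilon$, and the term $i=k-1$ of the required sum has modulus at most $24K\ell\varepsilon$. Every other term differs from $L(i,i+1)$ by at most $\ell\|v_i\||t_i|\le32\ell a_i$. Adding these bounds completes the proof. ∎

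**Proposition 3.5.** *There are absolute constants $K\ge1$ and $\theta_0>0$ such that, if $\theta\le\theta_0$, then (3.7) holds for all $j\le k$ in any block of $\theta$-regular iterates.*

**Proof.** We put $\theta_0=\min(1/32,K^{-3})$ and choose $K$ at the end. All implied constants in this proof are independent of $K$.

We use induction on $k-j$, the case $k=j$ being trivial. Fix $j<k$ and write
$$\varepsilon=\varepsilon(j,k),\qquad H=H_j,\qquad\xi_i=x_i-x_j,\qquad R(x)=g(x)-g_j-H(x-x_j).$$
The index $i$ ranges over $[j,k]$, and we normalize $\tau_j=0$. The induction hypothesis and (3.6) give $D:=\max_i\|\xi_i\|\le7K\sqrt\varepsilon$. Since $\gamma\le K^{-3}$,
$$K^2\gamma D=O(\sqrt\varepsilon),\qquad\gamma D^2=O(\varepsilon),\qquad\gamma D^3=O(\varepsilon^{3/2}).\tag{3.8}$$

Let $J=[\tau_-,\tau_+]$ be the convex hull of the $\tau_i$, and let $\delta$ be its length. If $\delta=0$, then $\xi_k$ is a sum of vectors $w_l$, and (3.7) holds for $K\ge4$. Assume that $\delta>0$.

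Let $P$ be the spectral projector of $H$ for $[-4/\delta,4/\delta]$, and let $Q=I-P$. Define
$$T(s)=e^{-sH}P,\qquad Y(s)=T(s)g_j,\qquad X(s)=-\int_0^sY(s')\,ds',$$
$$b=\|\min(1,\delta|H|)\,g_j\|,\qquad B=b+\max_i\|H\xi_i\|+\sqrt\varepsilon ,$$
where functions of $H$ are understood spectrally. Then $Y=Pg_j+HX$. For $|s|\le\delta$ we have
$$\|T(s)\|\le e^4,\qquad\|HY(s)\|=O(b/\delta),\qquad\|Y(s)-g_j\|=O(b),\qquad\|Y(s)-g_i\|=O(B).\tag{3.9}$$
The last bound uses $g_i-g_j=H\xi_i+O(\varepsilon)$.

*Step 1: the part in the range of $P$ follows the linear flow.* Put $z_i=P\xi_i-X(\tau_i)$. We claim that
$$\|z_i\|=O(\varepsilon),\qquad\langle z_i,g_j\rangle=O(\varepsilon B).\tag{3.10}$$

Let $M_l=\int_0^1T(st_l)\,ds$. We have $z_{l+1}=z_l+Pv_l+t_lM_lY(\tau_l)$, and
$$Y(\tau_l)=P\big(g_l-R(x_l)\big)-Hz_l,\qquad t_lg_l=w_l-v_l,$$
$$P-t_lM_lH=T(t_l),\qquad P-M_l=t_l\int_0^1(1-s)T(st_l)H\,ds .$$
Combining these identities gives
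$$z_{l+1}=T(t_l)z_l+\int_0^1T(st_l)\big[(1-s)t_lHv_l+w_l-t_lR(x_l)\big]ds .$$
Since $z_j=0$, it follows that
$$z_i=\sum_{l=j}^{i-1}\int_0^1T(\tau_i-\tau_{l+1}+st_l)\big[(1-s)t_lHv_l+w_l\big]ds-\sum_{l=j}^{i-1}\int_{\tau_l}^{\tau_{l+1}}T(\tau_i-s)R(x_l)\,ds .$$
All arguments of $T$ here have modulus at most $\delta$.

By the induction hypothesis, Lemma 3.4 applies to the second sum with $\Phi(x,s)=T(\tau_i-s)R(x)$ and $\ell=e^4\gamma D$. By (3.8), that sum is $O(\varepsilon^{3/2})$.

For the first sum, (3.6) and $\|H-H_l\|=O(\sqrt\varepsilon)$ give $\|Hv_l\|=O(\sqrt{a_l})$ and $\langle Hv_l,g_l\rangle=O(\sqrt{\varepsilon a_l})$. The vector in square brackets therefore has norm $O(a_l)$, and its inner product with $g_l$ is $O(a_l\sqrt\varepsilon)$. The norm bound gives the first part of (3.10). For the second part, move the symmetric matrix $T(\cdot)$ onto $g_j$ and use $T(\cdot)g_j=g_l+O(B)$.

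*Step 2: two scalar relations.* Put $\bar g_i=g_j+H\xi_i$ and $\psi(\xi)=\langle g_j,\xi\rangle+\frac12\langle\xi,H\xi\rangle$. By (3.6) and (3.8),
$$\|\bar g_i\|^2=\rho_j^2+O(\varepsilon).\tag{3.11}$$
Also $\langle v_l,H_lv_l\rangle=-t_l\langle g_l,H_lv_l\rangle+\langle w_l,H_lv_l\rangle=O(a_l^{3/2})$, so
$$f(x_{l+1})-f(x_l)=-t_l\rho_l^2+O(a_l^{3/2}).\tag{3.12}$$
The sequence $\rho_l^2$ has variation $O(\varepsilon)$ on $[j,k]$. Summation by parts gives $\sum_{l=j}^{i-1}t_l\rho_l^2=\rho_j^2\tau_i+O(\delta\varepsilon)$. Taylor's formula at $x_j$ and (3.8) now yield
$$\psi(\xi_i)=-\rho_j^2\tau_i+O(\delta\varepsilon+\varepsilon^{3/2}).\tag{3.13}$$

*Step 3: concavity controls the part in the range of $Q$.* The function $U(s)=\rho_j^2-\|Y(s)\|^2$ is concave, because $\|Y(s)\|^2$ is a nonnegative combination of exponentials. Put
$$E=\varepsilon+\frac{\varepsilon B}\delta+\frac{\varepsilon^2}{\delta^2},\qquad\omega=\max_i\|Q\bar g_i\| .$$
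We have $P\bar g_i=Y(\tau_i)+Hz_i$, where $\|Hz_i\|=O(\varepsilon/\delta)$ and $\langle Y(\tau_i),Hz_i\rangle=O(\varepsilon b/\delta)$. Hence (3.11) gives
$$\|Q\bar g_i\|^2=U(\tau_i)+O(E).\tag{3.14}$$

Next, $\frac d{ds}\psi(X(s))=-\|Y(s)\|^2$. By (3.9) and (3.10),
$$\psi(P\xi_i)=\psi(X(\tau_i))+\langle Y(\tau_i),z_i\rangle+\tfrac12\langle z_i,Hz_i\rangle=-\int_0^{\tau_i}\|Y\|^2ds+O(\delta E).$$
Subtracting this from (3.13) gives
$$\psi(Q\xi_i)=-\int_0^{\tau_i}U\,ds+O(\delta E).\tag{3.15}$$
On the range of $Q$, the matrix $H$ has an inverse of norm at most $\delta/4$. Moreover, $\psi(Q\xi_i)$ equals $\frac12\langle Q\bar g_i,H^{-1}Q\bar g_i\rangle$ up to a constant independent of $i$. Taking the difference of (3.15) at indices where $\tau_+$ and $\tau_-$ are attained, we obtain
$$\int_JU\,ds\le\tfrac14\delta\omega^2+O(\delta E).$$

Let $C_1$ be the constant in (3.14). The concave function $U+C_1E$ is nonnegative at both ends of $J$, and its maximum $M$ on $J$ is at least $\omega^2$. Its integral is therefore at least $\delta M/2$, so
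$$\tfrac12\delta M\le\tfrac14\delta M+O(\delta E).$$
Thus $M=O(E)$. Consequently $\omega^2=O(E)$, and $|U|=O(E)$ on $J$.

The symmetry of $H$ gives
$$\|Y(\tau_+)-Y(\tau_-)\|^2=2U\big(\tfrac{\tau_++\tau_-}2\big)-U(\tau_+)-U(\tau_-)=O(E).$$
For $|\lambda|\le4/\delta$ we have $|e^{-\tau_+\lambda}-e^{-\tau_-\lambda}|\ge e^{-4}\delta|\lambda|$, so $\delta\|HPg_j\|=O(\sqrt E)$. Together with $\|Qg_j\|\le\omega$, this gives $b=O(\sqrt E)$. It follows that
$$H\xi_i=\big(Y(\tau_i)-g_j\big)+Hz_i+Q\bar g_i=O(\sqrt E).$$
Hence $B^2=O(E)$. Solving this quadratic inequality for $B$ gives
$$B=O(\sqrt\varepsilon+\varepsilon/\delta).\tag{3.16}$$

*Step 4: closing the induction.* The numbers $2f(x_i)=\langle x_i,g_i\rangle-\varphi(x_i)$ are $O(1)$. By (3.12), so are the partial sums of $t_l\rho_l^2$. Summation by parts with the monotone weights $\rho_l^{-2}\in[1,4]$ shows that $\delta=O(1)$.

Since $g_j=Hx_j-\nabla\varphi(x_j)$, we have
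$$\tfrac14\le\rho_j^2=\|Qg_j\|^2+\langle HPg_j,x_j\rangle-\langle Pg_j,\nabla\varphi(x_j)\rangle\le b^2+\frac{8b}\delta+\frac1{16}.$$
As $b\le1$ and $\delta=O(1)$, this implies $\delta=O(b)$. Then (3.16) gives $\delta=O(\sqrt\varepsilon+\varepsilon/\delta)$, and therefore
$$|\tau_k|\le\delta=O(\sqrt\varepsilon).$$
Finally, $\|Q\xi_k\|\le\delta\|H\xi_k\|/4$, so
$$\xi_k+\tau_kg_j=Q\xi_k+z_k+\int_0^{\tau_k}\big(g_j-Y(s)\big)ds=O(\delta B+\varepsilon)=O(\varepsilon).$$
The constants in the last two displays do not depend on $K$. Choosing $K\ge4$ larger than both completes the induction. ∎

## 4. Convergence analysis

We return to the original units. The first theorem allows the Jacobian to be singular anywhere, including at the root.

**Theorem 4.1.** *There are absolute constants $\theta_1\in(0,1/32]$ and $C$ with the following property. Let Assumption A hold, let $0<\theta\le\theta_1$, and suppose that $\|r_k\|\ge\gamma d^2/\theta$ for all $k<N$. Then, for any Krylov dimensions,*
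$$\|x_k-x^*\|^2\le(2+C\theta)d^2\le4d^2\qquad(k\le N),$$
$$\operatorname{Ared}_k\ge(1-16\theta)\operatorname{Pred}_k\qquad(k<N).$$

**Proof.** Take $\theta_1\le\theta_0$. By induction on $N$, we may assume that $N\ge1$ and that the iterates are $\theta$-regular. The second assertion then follows from (3.5), and it remains to bound $\|x_N\|$. By (3.5), the residual norms are nonincreasing, $\rho_{k+1}/\|r_k\|\in[\frac34,\frac54]$, and
$$\gamma d^2/\rho_N\le2\theta.\tag{4.1}$$

Put $F_k=2f(x_k)$ and
$$W_k=\|x_k\|^2-\frac{F_k^2}{2\rho_k^2}.$$
By (2.2) and (4.1),
$$|F_k|/\rho_k\le\|x_k\|+O(\theta d)\qquad(k\le N).\tag{4.2}$$

Using $v_k=-\hat t_kg_k+H_ky_k$ and the symmetry of $H_k$, we find
$$\begin{aligned}\|x_{k+1}\|^2-\|x_k\|^2={}&\big[-2\hat t_kF_k+2\langle g_k,y_k\rangle+\|v_k\|^2\big]\\&-2\hat t_k\varphi(x_k)+2\langle\nabla\varphi(x_k),y_k\rangle .\end{aligned}$$
We bound the bracket by Lemma 3.2 with $F=F_k$. Taylor's formula gives $F_k+\langle v_k,g_k+r_k\rangle=F_{k+1}+O(\gamma d^3a_k)$. With (3.5), (4.1) and (4.2), this yields
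$$\frac{(F_k+\langle v_k,g_k+r_k\rangle)^2}{\|r_k\|^2}=\frac{F_{k+1}^2}{\rho_{k+1}^2}+O\Big(\frac{\gamma d^4a_k}{\rho_{k+1}}\Big).$$
By (2.2) and (3.1), the terms $(\hat t_k-t_k)\varphi(x_k)$ and $\langle\nabla\varphi(x_k),y_k\rangle$ are also $O(\gamma d^4a_k/\rho_{k+1})$. Hence
$$W_{k+1}-W_k\le-2t_k\varphi(x_k)+C\gamma d^4\frac{a_k}{\rho_{k+1}}.\tag{4.3}$$

By (3.5), $a_k/\rho_{k+1}\le5(1/\rho_{k+1}-1/\rho_k)$. The last terms in (4.3) therefore add up to $O(\gamma d^4/\rho_N)$.

To sum the remaining terms, divide $[0,N-1]$ from left to right into maximal blocks. On a block $[j,l]$, apply Proposition 3.5 and Lemma 3.4 with $\Phi=\varphi$. In the scaled units of that block,
$$\sum_{k=j}^{l}t_k\varphi(x_k)=(\tau_l-\tau_j)\varphi(x_j)+O(\gamma)+t_l\varphi(x_l)=O(\gamma).$$
In the original units this bound is $O(\gamma d^4/\rho_j)$. The initial residual norms of successive blocks decrease by a factor of at least two, and all are at least $\rho_N$. The sum over all blocks is thus $O(\gamma d^4/\rho_N)$.

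From (4.1) and (4.3) we conclude that $W_N\le W_0+O(\theta d^2)\le d^2+O(\theta d^2)$. On the other hand, (4.2) and $\|x_N\|\le6d$ give $W_N\ge\frac12\|x_N\|^2-O(\theta d^2)$. Therefore $\|x_N\|^2\le(2+C\theta)d^2$. We choose $\theta_1$ so that also $C\theta_1\le2$. ∎

We can now answer the question of Section 1.

**Theorem 4.2.** *There is an absolute constant $c\in(0,1/32]$ with the following property. Let Assumption A hold, let $H(x^*)$ be nonsingular, and suppose that*
$$h:=\gamma\|x_0-x^*\|/\mu\le c.$$
*Then Algorithm 2.1, with any dimensions $m_k\ge1$, satisfies*
$$\|x_k-x^*\|\le2\|x_0-x^*\|,\qquad\operatorname{Ared}_k\ge(1-16h)\operatorname{Pred}_k\tag{4.4}$$
*at every iteration. If it stops, it stops at $x^*$. Otherwise:*

1. *The iterates converge to $x^*$ if $\sum_k(1-\eta_k)=\infty$.*
2. *Each step with $m_k\ge2$ satisfies $\rho_{k+1}\le(1-\frac1{8\kappa^2})\rho_k$. In particular, $x_k\to x^*$ if $m_k\ge2$ infinitely often.*
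3. *If $\eta_k\to0$, then $x_k\to x^*$ Q-superlinearly.*

**Proof.** Take $c=\theta_1/2$. On $\mathcal B$ we have
$$\|H(x)^{-1}\|\le2/\mu,\qquad\|g(x)\|\ge(1-3h)\mu\|x\|\ge\tfrac34\mu\|x\|.\tag{4.5}$$

Suppose that $\|x_k\|\le2d$. By (2.2), $\|H_k^{-1}g_k\|\le2\|x_k\|$. Lemma 3.1 with $x=H_k^{-1}g_k$ gives $\|v_k\|\le2\|x_k\|\sqrt{a_k}$. This bound also holds if $r_k=0$, since $v_k$ is then the Newton step. Thus $x_{k+1}\in\mathcal B$, and
$$\rho_{k+1}-\|r_k\|\le2\gamma\|x_k\|^2a_k\le8h\rho_ka_k\le16h\operatorname{Pred}_k.\tag{4.6}$$
So the first inequality in (4.4) implies the second, and it implies $\rho_{k+1}\le\rho_k$.

Apply Theorem 4.1 with $\theta=2h$. It gives $\|x_k\|\le2d$ up to and including the first index $N$ with $\|r_N\|<\mu d/2$, or for all $k$ if there is no such index. If $N$ exists, (4.6) gives
$$\rho_{N+1}\le\mu d/2+8\gamma d^2\le\tfrac34\mu d,$$
and hence $\|x_{N+1}\|\le d$ by (4.5). By induction, every later iterate lies in $\mathcal B$, has residual norm at most $\frac34\mu d$, and so has norm at most $d$. This proves (4.4). By (4.5), $x^*$ is the only root in $\mathcal B$.

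From (4.4), $\rho_{k+1}\le\big(1-\frac12(1-\eta_k)\big)\rho_k$. Together with (4.5), this proves assertion 1.

If $m_k\ge2$, the residual polynomial $1-\lambda^2/\|H_k\|^2$ is admissible. Since $\operatorname{cond}(H_k)\le2\kappa$, it gives $\eta_k\le1-1/(4\kappa^2)$. This proves assertion 2.

Finally, (4.5) and (4.6) give $\rho_{k+1}\le\eta_k\rho_k+4\gamma\rho_k^2/\mu^2$. Assertion 3 follows from assertion 1, because $\|g(x)\|$ and $\|x\|$ are comparable on $\mathcal B$. ∎

Since $m_k$ is arbitrary, (4.4) applies to every GMRES iterate available at $x_k$. An acceptance test $\operatorname{Ared}_k\ge\xi\operatorname{Pred}_k$ with $\xi\le1-16h$ therefore never rejects a step. The order $\mu/\gamma$ of the radius is best possible, because the scalar equation $\mu x+\gamma x^2/2=0$ has a second root at distance $2\mu/\gamma$.

The hypothesis can also be stated at the starting point, in the form of Kantorovich's condition.

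**Corollary 4.3.** *Let $g_0\neq0$, let $H_0$ be nonsingular, and put $\beta=\|H_0^{-1}\|$ and $\zeta=\|H_0^{-1}g_0\|$. Suppose that $g$ is continuously differentiable near the closed ball of radius $14\zeta$ about $x_0$, with a symmetric $\gamma$-Lipschitz Jacobian on that ball. If $\beta\gamma\zeta\le c/4$, then there is a root $x^*$ with $\|x_0-x^*\|\le2\zeta$ for which all conclusions of Theorem 4.2 hold.*

**Proof.** The Newton–Kantorovich theorem [6] gives a root within distance $2\zeta$ of $x_0$ whenever $\beta\gamma\zeta\le\frac12$. At this root $1/\mu\le\beta/(1-2\beta\gamma\zeta)\le2\beta$. Hence Assumption A holds and $h\le4\beta\gamma\zeta\le c$. ∎

## 5. Examples

In each example, $\Lambda\ge2$ is a large parameter and $x^*=0$.

**Example 5.1 (the path can be long).** Let $g(x)=\operatorname{diag}(-1,1,\Lambda)x$, $g_0=(1,1,1/\Lambda)^T$ and $m_k=2$ for all $k$. Then $\kappa=\Lambda$ and $\|x_0\|\le2$. The conditions $g_{k+1}\perp Hg_k$ and $g_{k+1}\perp H^2g_k$, together with (2.1), show that the componentwise product of $g_{k+1}$ and $g_k$ is
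$$\rho_{k+1}^2\Big(\frac{\Lambda}{2(\Lambda+1)},\ \frac\Lambda{2(\Lambda-1)},\ -\frac1{\Lambda^2-1}\Big)^T .$$
It follows that $\eta_k=\eta$ is constant and that $g_{k+2}=\eta^2g_k$, an instance of the alternation described in [2]. Here
$$\eta^2=\frac{2(\Lambda^2-1)^2}{(2\Lambda^2+1)(\Lambda^2+3)}=1-\frac{11}{2\Lambda^2}+O(\Lambda^{-4}).$$
The first component of $g_1$ is $1-\Lambda^{-1}+O(\Lambda^{-2})$, so $\|v_0\|\ge\Lambda^{-1}-O(\Lambda^{-2})$. Therefore
$$\sum_k\|v_k\|\ge\frac{\|v_0\|}{1-\eta^2}\ge\frac2{11}\kappa-O(1).$$

**Example 5.2 (symmetry is needed).** Let
$$g(s,t)=(s+\Lambda t-s^2,\ s+s^2)^T .$$
The Jacobian has Lipschitz constant $2\sqrt2$, and $\|H(0)^{-1}\|\le2$. Newton's method thus converges to $0$ on a ball independent of $\Lambda$. At $x_0=(0,2/\Lambda)^T$ we have $g_0=(2,0)^T$ and $H_0g_0=(2,2)^T$. The first GMRES iterate is $v_0=(-1,0)^T$, and $x_1=(-1,2/\Lambda)^T$ is a different root. The radius on which every truncation is safe is at most $2/\Lambda$.

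**Example 5.3 (a residual bound alone is not enough).** Let $g(s,t)=(s+s^2,\ \Lambda t)^T$. Its Jacobian is symmetric, with $\mu=1$, $\gamma=2$ and $\kappa=\Lambda$. Fix $\eta\in(0,1)$ and take
$$x_0=\big(0,\tfrac1{\eta\Lambda}\big)^T,\qquad v=\big(-1,-\tfrac1{\eta\Lambda}\big)^T .$$
Then $\|g_0+H_0v\|=\eta\|g_0\|$, but $x_0+v=(-1,0)^T$ is a different root. For general inexact Newton steps with forcing term $\eta$, the guaranteed radius is therefore at most $1/(\eta\kappa)$.

## 6. Conclusion

For equations with a symmetric Lipschitz Jacobian, truncating GMRES reduces the guaranteed radius of Newton's method at a nonsingular root by at most an absolute factor. This holds for indefinite Jacobians, without a line search, and for every sequence of Krylov dimensions that is at least two infinitely often. The condition number affects the speed of convergence but not the order of this radius.

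Two questions remain. The constant $c$ supplied by our proof is small, and we do not know its best value. We have also assumed exact Jacobian–vector products, so the finite-difference implementation discussed in [17] is not covered.
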